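# Degrees of Diffusion of Responsibility: From Elected Dictatorships to Elected Oligarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Tao proved that a consecutive decision-making mechanism with no diffusion of responsibility is an elected dictatorship. This paper asks what can be gained by tolerating some diffusion. It considers finite perfect-information mechanisms without chance moves, in which the agents have a randomized default behavior. An agent's *share* of responsibility for an outcome is the fraction of the outcome's probability that the agent could remove alone. Let $R$ be the sum of the shares.

We show that $R\ge 1$ for all outcomes except at most one. If $R\le 1+\varepsilon$ for every outcome, then the mechanism is within distance $30\sqrt{\varepsilon H}$ of an elected dictatorship, where $H$ is the entropy of the outcome. The exponent of $\varepsilon$ is optimal.

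For $K\ge2$, any outcome with $R\le K$ can be forced with probability $0.99$ by $O(K\log K)$ agents, selected for that outcome as the process runs, while the others keep their default behavior. The order $K\log K$ is optimal. None of the bounds depends on the number of agents or on the length of the process.

## 1. Introduction

A designer of a decision procedure usually wants power to be spread among many participants and responsibility to rest with few. Naumov and Tao (2025a) showed that these aims conflict. Following Frankfurt (1969), they call an agent responsible for an outcome if the agent at some point had a strategy that was certain to prevent it. They proved that if agents act one at a time, in public, and no two of them are ever responsible together, then the mechanism is an *elected dictatorship*: every run passes through a point at which one agent can impose any alternative.

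That theorem covers only mechanisms with no diffusion at all. A designer would accept a little diffusion if it bought a wide distribution of power. This paper determines how much it can buy.

Consider a roll-call majority vote in an assembly with an odd number $n$ of members, each equally likely to vote Yes or No. A member can be responsible only if the final margin is one vote, which has probability $O(1/\sqrt n)$. Thus, diffusion is rare, although the assembly is far from an elected dictatorship. The theorem appears to break down as soon as its hypothesis is relaxed.

The reason is that the all-or-nothing definition ignores agents who could have made the outcome less likely. If $n=3$, a member who resolves to vote No lowers the probability of Yes from $1/2$ to $1/4$. We say that this member's *share* of responsibility for Yes is $1/2$. The three shares add up to a *total responsibility* of $R=3/2$. For large $n$, the total has order $\sqrt n$. By this measure, responsibility in a large assembly is heavily diffused.

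Compare this with a mechanism in the Roman style. A consul names one of two citizens dictator, each with probability $1/2$, and the dictator is equally likely to decide Yes or No. Each citizen has share $1/2$ and the consul has share $0$, so $R=1$.

Our results concern finite, consecutive, perfect-information mechanisms without chance moves, under any default behavior that gives every action a positive probability. An agent may act any number of times.

In Theorem 1, we prove that **total responsibility is at least 1 for all alternatives except at most one**, and that a deficit at one alternative forces a surplus at every other. It is therefore natural to measure diffusion by the excess of $R$ over 1.

In Theorem 2, we prove that **if total responsibility is at most $1+\varepsilon$ for every alternative, then the mechanism elects a leader who can impose a randomly drawn alternative with probability at least $1-30\sqrt{\varepsilon H}$**. The alternative is drawn from the default distribution of the outcome, independently of the election, and $H$ is the entropy of that distribution.

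In Theorem 3, we prove that **an alternative with total responsibility $R$ can be forced with probability $1-O((1+R)\log k/k)$ by an oligarchy of $k$ agents elected during the process**. The oligarchy depends on the alternative, which may be arbitrarily unlikely by default. In Theorems 2 and 3, the remaining agents keep their default behavior. Theorem 4 shows that neither the square root of $\varepsilon$ nor the resulting oligarchy size $R\log R$ can be improved.

Earlier structural and algorithmic results on diffusion and on the related responsibility gap use the all-or-nothing definition (Naumov and Tao 2025a,b; Jiang and Naumov 2025). Graded responsibility has been studied by Chockler and Halpern (2004), Halpern and Kleiman-Weiner (2018), Heitzig and Hiller (2020), and Baier, Funke, and Majumdar (2021). We do not claim our measure as new. It is the attributable fraction of epidemiology applied to strategies, and a normalized form of the influence of a player introduced by Ben-Or and Linial (1985). They showed that some player can bias any $n$-player perfect-information coin flip by $\Omega(1/n)$. Theorem 1 gives the exact value, $1/(2n)$, for $n\ge3$.

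Theorem 2 relates to the elected dictatorship theorem as the quantitative Arrow theorems (Kalai 2002; Mossel 2012) relate to Arrow's. Our first three theorems are game-tree counterparts of the Poincaré inequality, the theorem of Friedgut, Kalai, and Naor (2002), and Friedgut's (1998) junta theorem, although our oligarchy controls the outcome whereas a junta predicts it. The new difficulty is that an agent who acts many times is counted only once. The closest work to Theorem 3 is by Haitner and Karidi-Heller (2020). They show that $\tilde O(\sqrt n)$ adaptively corrupted players can force *one of* the two results of any coin-flipping protocol. Our bound applies to a prescribed outcome and does not involve $n$. We borrow their idea of recruiting agents at random and steering them gently. Steering by conditioning on the desired outcome is also a known device (Haitner and Omri 2011).

The next section gives the definitions. Section 3 proves the results, with the two extremal constructions left to the appendix. Section 4 concludes.

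## 2. Decision-Making Mechanisms

We use the mechanisms of Naumov and Tao (2025a).

**Definition 1.** A *mechanism* consists of a finite set of agents, a set $Alt$ of at least two alternatives, and a finite tree with root $v_0$. Each non-leaf node $v$ is assigned an agent $act(v)$, who chooses a child of $v$. Each leaf is labeled with an alternative, and every alternative labels some leaf.

Let $win_a(X)$ be the set of nodes from which agent $a$ can guarantee an outcome in $X\subseteq Alt$ whatever the others do. Agent $a$ is *counterfactually responsible* at a leaf labeled $x$ if the path to that leaf meets $win_a(Alt\setminus\{x\})$. Agent $a$ is a *dictator at* $v$ if $v\in win_a(\{x\})$ for all $x$. A mechanism is an *elected dictatorship* if every root-to-leaf path contains a node with a dictator.

**Definition 2.** A *default behavior* assigns to each non-leaf node $v$ a probability distribution $P(\cdot\mid v)$ that is positive on every child of $v$.

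From now on, each mechanism comes with a default behavior. By $p_v(x)$ we denote the probability that default play from $v$ ends in alternative $x$. Let
$$\mu_x=p_{v_0}(x)>0,\qquad H=\sum_x\mu_x\ln(1/\mu_x)\le\ln|Alt|.$$
We write $\mathbb E_c$ for the average over a child $c$ of $v$ drawn from $P(\cdot\mid v)$.

**Definition 3.** The values $lo_a(v,x)$ and $hi_a(v,x)$ are defined by backward induction.

1. At a leaf, both equal $p_v(x)$.
2. If $act(v)=a$, they equal $\min_c lo_a(c,x)$ and $\max_c hi_a(c,x)$, respectively.
3. If $act(v)\ne a$, they equal $\mathbb E_c\,lo_a(c,x)$ and $\mathbb E_c\,hi_a(c,x)$, respectively.

These are the least and the greatest probability of $x$ that $a$ can obtain by deviating alone. Because $P$ is positive, $lo_a(v,x)=0$ iff $v\in win_a(Alt\setminus\{x\})$, and $hi_a(v,x)=1$ iff $v\in win_a(\{x\})$.

**Definition 4.** Let $b_a(v,x)=p_v(x)-lo_a(v,x)$. If $p_v(x)>0$, the *share* of agent $a$ for $x$ at $v$ is $\beta_a(v,x)=b_a(v,x)/p_v(x)$. The *total responsibility* for $x$ is
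$$R(x)=\sum_a\beta_a(v_0,x).$$

Thus, an agent is counterfactually responsible at a leaf exactly when the agent's share reaches 1 somewhere on the path to that leaf.

**Definition 5.** An *election* is a set of nodes that meets each root-to-leaf path exactly once, together with an agent $L(v)$, the *leader*, for each node $v$ in the set. Let $\tau$ be the node of the set that default play visits. The *distance from elected dictatorship* is
$$dist=\min\ \sum_x\mu_x\,\mathbb E\big[1-hi_{L(\tau)}(\tau,x)\big],$$
where the minimum is over all elections.

Note that $dist=0$ iff the mechanism is an elected dictatorship. In the roll-call vote, $hi_a(v,\text{Yes})+hi_a(v,\text{No})-1$ is at most the probability, given $v$, of a one-vote margin. Hence, $dist\ge 1/2-O(1/\sqrt n)$ in that example.

**Definition 6.** An *elected oligarchy of size $k$* assigns to each node $v$ a set $C(v)$ of at most $k$ agents, such that $C(v)\subseteq C(c)$ for each child $c$ of $v$. It also prescribes a move at each node $v$ with $act(v)\in C(v)$. Play *under* the oligarchy follows these prescriptions and follows $P$ at all other nodes.

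A seat in the oligarchy is never vacated, and an agent must be elected before making a prescribed move.

## 3. Technical results

We first develop potential functions, which yield Theorems 1 and 2. We then construct the steering procedure behind Theorem 3. The theorems are stated at the end of the section.

### 3.1 Potentials

We view $p_v$, $lo_a(v)$, and $b_a(v)$ as nonnegative vectors indexed by $Alt$. Let $|z|$ be the sum of the coordinates of a vector $z$, and let
$$\delta_a(v)=|b_a(v)|=1-|lo_a(v)|.$$
If $act(v)=a$, then each child $c$ of $v$ satisfies
$$p_c-lo_a(v)\ge b_a(c)\ge0\qquad\text{and}\qquad |p_c-lo_a(v)|=\delta_a(v).\tag{1}$$
In particular, if $\delta_a(v)=0$, then $p_c=p_v$ for all children $c$.

Call a function $\varphi:[0,\infty)^{Alt}\to[0,\infty)$ a *potential* if it is concave and $\varphi(\lambda z)=\lambda\varphi(z)$ for all $\lambda\ge0$. A potential satisfies $\varphi(z+z')\ge\varphi(z)+\varphi(z')$. Being nonnegative, it is therefore nondecreasing in each coordinate.

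**Lemma 1.** *Let $\varphi$ be a potential and $\Phi(v)=\sum_a\varphi(b_a(v))$. If $act(v)=a$, then*
$$\Phi(v)-\mathbb E_c\Phi(c)\ \ge\ \varphi(p_v-lo_a(v))-\mathbb E_c\,\varphi(p_c-lo_a(v)).$$

*Proof.* For $a'\neq a$, we have $b_{a'}(v)=\mathbb E_c b_{a'}(c)$. Thus, $\varphi(b_{a'}(v))\ge\mathbb E_c\varphi(b_{a'}(c))$ by concavity. For agent $a$, statement (1) and monotonicity give $\varphi(b_a(c))\le\varphi(p_c-lo_a(v))$. ∎

**Lemma 2.** *If $F:Alt\to\mathbb R$ and $\sum_x\mu_xF(x)=0$, then $\sum_x\mu_x(R(x)-1)F(x)^2\ge0$.*

*Proof.* The function $\varphi(z)=\min_{t\in\mathbb R}\sum_xz(x)(F(x)-t)^2$ is a potential. For $z\ne0$,
$$\varphi(z)=\sum_xz(x)F(x)^2-\frac1{|z|}\Big(\sum_xz(x)F(x)\Big)^2.$$
Let $f(v)=\sum_xp_v(x)F(x)$. If $\delta_a(v)>0$, then, by (1), the right side of Lemma 1 equals $\mathrm{Var}_c f(c)/\delta_a(v)$. If $\delta_a(v)=0$, then that side and the variance both vanish. Since $\delta_a(v)\le1$, in either case
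$$\Phi(v)-\mathbb E_c\Phi(c)\ge\mathrm{Var}_cf(c).$$
Along default play, $f$ is a martingale that starts at $0$ and ends at the value of $F$ on the outcome. Summing along the play gives $\Phi(v_0)\ge\sum_x\mu_xF(x)^2$. On the other hand, taking $t=0$ in the definition of $\varphi$ gives $\Phi(v_0)\le\sum_x\mu_xR(x)F(x)^2$. ∎

The second potential is tailored to one alternative $x$. Let $G$ be the function on $[0,1]$ with
$$G(0)=G(1)=0,\qquad G''(t)=-\frac1{t+\mu_x}.$$
Both $G(t)$ and $t\ln(1/t)-G(t)$ are concave and vanish at the endpoints. Hence, $0\le G(t)\le t\ln(1/t)$. For $0\le b\le\delta$, let $g(b,\delta)=\delta\,G(b/\delta)$, with $g(0,0)=0$. As the perspective of a concave function, $g$ is concave. Thus, $\varphi(z)=g(z(x),|z|)$ is a potential. Define
$$\Lambda_x(v)=\sum_ag\big(b_a(v,x),\delta_a(v)\big)-G(p_v(x)).$$

**Lemma 3.**

1. *If $act(v)=a$, then*
$$\Lambda_x(v)-\mathbb E_c\Lambda_x(c)\ge(1-\delta_a(v))\,\mu_x\big(\ln(p_v(x)+\mu_x)-\mathbb E_c\ln(p_c(x)+\mu_x)\big)\ge0.$$
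2. *$\Lambda_x(v)\ge0$ at every node. Moreover, for any agent $a$ with $b_a(v,x)\ge\mu_x/4$,*
$$\mu_x\big(\delta_a(v)-hi_a(v,x)\big)\le40\,\Lambda_x(v).$$
3. *If $\varepsilon\ge0$ and $R(y)\le1+\varepsilon$ for all $y$, then $\Lambda_x(v_0)\le\varepsilon\mu_x\ln(1/\mu_x)$.*

*Proof.* *Item 1.* Write $\delta=\delta_a(v)$ and $l=lo_a(v,x)$. If $\delta=0$, the claim follows from Lemma 1 because $p_c=p_v$. Otherwise, by (1), all values $p_c(x)$ lie in $[l,l+\delta]$. On this interval, the function
$$t\mapsto g(t-l,\delta)-G(t)-(1-\delta)\mu_x\ln(t+\mu_x)$$
is concave. Indeed, its second derivative is nonpositive because
$$\frac1{t-l+\delta\mu_x}\ge\frac1{t+\delta\mu_x}\ge\frac1{t+\mu_x}+\frac{(1-\delta)\mu_x}{(t+\mu_x)^2}.$$
Jensen's inequality for this function and Lemma 1 give the first inequality. The second holds because the logarithm is concave.

*Item 2.* The function $\Lambda_x$ vanishes at leaves. Thus, $\Lambda_x\ge0$ by item 1 and backward induction.

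Apply this fact to the mechanism in which all alternatives other than $x$ are merged into one. There, $b_a(v,x)$ is unchanged and $\delta_a(v)$ becomes $r_a=hi_a(v,x)-lo_a(v,x)$. Hence,
$$\sum_ag(b_a(v,x),r_a)\ge G(p_v(x)).\tag{2}$$
In the original mechanism, $hi_a(v,x)\le1-\sum_{y\ne x}lo_a(v,y)$, so $r_a\le\delta_a(v)$. Also,
$$\frac{\partial g}{\partial\delta}(b,\delta)=\int_0^{b/\delta}\frac{t\,dt}{t+\mu_x}\ge0.$$
Therefore, (2) implies that, for each agent $a$,
$$\Lambda_x(v)\ge g(b_a(v,x),\delta_a(v))-g(b_a(v,x),r_a).$$
If $b\ge\mu_x/4$ and $\delta\le1$, then the integral above is at least $\int_0^{\mu_x/4}\frac{4t}{5\mu_x}\,dt=\mu_x/40$. Thus, $\Lambda_x(v)\ge\mu_x(\delta_a(v)-r_a)/40$. It remains to note that $r_a\le hi_a(v,x)$.

*Item 3.* The assumption says that $\sum_ab_a(v_0)\le(1+\varepsilon)p_{v_0}$. By superadditivity and monotonicity,
$$\sum_a\varphi(b_a(v_0))\le\varphi((1+\varepsilon)p_{v_0})=(1+\varepsilon)G(\mu_x).$$
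Hence, $\Lambda_x(v_0)\le\varepsilon G(\mu_x)\le\varepsilon\mu_x\ln(1/\mu_x)$. ∎

### 3.2 Steering

In this subsection, we fix an alternative $x$ and omit it from the notation. Call a node $v$ *live* if $p_v>0$. Let $Q$ be the distribution of default play $v_0,v_1,\dots$ conditioned on outcome $x$. It visits only live nodes, and $Q(c\mid v)=P(c\mid v)\,p_c/p_v$. Our aim is to imitate $Q$ while electing few agents.

For an agent $a$, a live node $v$, and a live child $c$ of $v$, define
$$\gamma_a(c)=\begin{cases}1-lo_a(v)/p_c&\text{if }act(v)=a,\\ \beta_a(c)&\text{otherwise.}\end{cases}$$
If $act(v)=a$ and $\beta_a(v)<1$, then $lo_a(v)>0$. In this case, all children of $v$ are live and
$$\frac{P(c\mid v)}{Q(c\mid v)}=\frac{1-\gamma_a(c)}{1-\beta_a(v)}=1-D,\qquad\text{where } D=\frac{\gamma_a(c)-\beta_a(v)}{1-\beta_a(v)}.\tag{3}$$
In all cases,
$$\beta_a(c)\le\gamma_a(c)\le1\qquad\text{and}\qquad\mathbb E_Q[\gamma_a(c)\mid v]=\beta_a(v).\tag{4}$$
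If $act(v)\ne a$, the equality in (4) holds because $b_a(v)=\mathbb E_cb_a(c)$ and $b_a$ vanishes at nodes that are not live. If $act(v)=a$ and $\beta_a(v)<1$, it follows from (3). If $act(v)=a$ and $\beta_a(v)=1$, then $\gamma_a(c)=1$.

When the agent is clear, we write $\beta_t=\beta_a(v_t)$ and $\gamma_t=\gamma_a(v_{t+1})$. Let $\beta^*=\max(\beta_0,\gamma_0,\gamma_1,\dots)$. Step $t$ is *$s$-low for $a$* if $\beta_0,\gamma_0,\dots,\gamma_{t-1}$ are all less than $s$. This property is determined by $v_t$, and it implies $\beta_t<s$.

**Lemma 4.** *For each agent and each $s\in(0,1]$, with sums taken over the $s$-low steps,*
$$\mathbb E_Q\sum_t\gamma_t\mathbf 1[\gamma_t\ge s]\le\beta_0,\qquad Q(\beta^*\ge s)\le\frac{\beta_0}s,\qquad\mathbb E_Q\sum_t(\min(\gamma_t,s)-\beta_t)^2\le2s\beta_0.$$

*Proof.* The claims are trivial if $\beta_0\ge s$. Otherwise, let $T$ be the last $s$-low step. Since $\beta_{t+1}\le\gamma_t$, every nondecreasing function $\psi$ satisfies
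$$\sum_{t\le T}\big(\psi(\beta_t)-\psi(\gamma_t)\big)\le\psi(\beta_0)-\psi(\gamma_T).$$
For $\psi(y)=y$, the left side has mean zero by (4). Thus, $\mathbb E_Q\gamma_T\le\beta_0$. This gives the first two claims, because only the last $s$-low step can have $\gamma_t\ge s$, and it does so whenever $\beta^*\ge s$.

Next, take $\psi(y)=s^2-(s-\min(y,s))^2$, so that $0\le\psi(y)\le2sy$. With $\bar\gamma_t=\min(\gamma_t,s)$,
$$\psi(\beta_t)-\psi(\gamma_t)=(\bar\gamma_t-\beta_t)^2+2(s-\beta_t)(\beta_t-\bar\gamma_t).$$
The last term has nonnegative conditional mean by (4). This gives the third claim. ∎

We will twice use the following inequality for real numbers $e_t\le1$:
$$\prod_t(1-e_t)\ge1-\Big|\sum_te_t\Big|-4\sum_te_t^2.\tag{5}$$
It is trivial if $\sum_te_t^2\ge1/4$. Otherwise, it follows from $\ln(1-y)\ge-y-y^2$, which holds for $|y|\le1/2$.

Fix an integer $k\ge2$ and let $\theta=1/k^2\le1/4$. Call a move *minor* if its step is $\theta$-low for the agent who makes it, and *major* otherwise. We define a distribution $S$ on plays that leaves minor moves almost unsteered. At a major move, $S(c\mid v)=Q(c\mid v)$. At a minor move of agent $a$,
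$$S(c\mid v)=(1-\kappa_v)P(c\mid v)+Q(c\mid v)\,\gamma_a(c)\,\mathbf 1[\gamma_a(c)\ge\theta],$$
where
$$\kappa_v=\mathbb E_Q\big[\gamma_a(c)\mathbf 1[\gamma_a(c)\ge\theta]\mid v\big]\le\beta_a(v)<\theta.$$
In both cases, $S(\cdot\mid v)$ is a probability distribution whose support is the set of live children. Hence, under $S$ the outcome is always $x$.

**Lemma 5.** *The total variation distance between $S$ and $Q$ is at most $\sqrt{14\theta R}+56\theta R$.*

*Proof.* Let $e_t=1-S(v_{t+1}\mid v_t)/Q(v_{t+1}\mid v_t)$. Under $Q$, these are martingale differences, and they vanish at major moves. Consider a minor move, and write $\kappa_t=\kappa_{v_t}$.

If $\gamma_t<\theta$, then $e_t=D+\kappa_t(1-D)$ by (3). Thus, $|e_t|\le\frac43(|\gamma_t-\beta_t|+\kappa_t)$, and so $e_t^2\le4(\gamma_t-\beta_t)^2+4\theta\kappa_t$.

If $\gamma_t\ge\theta$, then $1-e_t=\gamma_t+(1-\gamma_t)\frac{1-\kappa_t}{1-\beta_t}$. This value lies between $1$ and $1/(1-\theta)$. Thus, $|e_t|\le\frac43\theta$, and so $e_t^2\le2\theta\gamma_t$.

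Together,
$$\mathbb E_Q[e_t^2\mid v_t]\le4\,\mathbb E_Q\big[(\min(\gamma_t,\theta)-\beta_t)^2\mid v_t\big]+6\theta\kappa_t.$$
By Lemma 4, the moves of agent $a$ contribute at most $14\theta\beta_a(v_0)$ to $V=\mathbb E_Q\sum_te_t^2$. Hence, $V\le14\theta R$. The total variation distance equals $\mathbb E_Q\big(1-\prod_t(1-e_t)\big)^+$. By (5) and the orthogonality of martingale differences, it is at most $\sqrt V+4V$. ∎

Let $m_v=1-\kappa_v$ at a minor move and $m_v=1-\beta_{act(v)}(v)$ at a major move. Then $m_vP(c\mid v)\le S(c\mid v)$ for every child $c$. At a major move, this is because $lo_{act(v)}(v)\le p_c$.

For each agent $a$, define a number $h_a$ along the play. It starts at 1, and it changes only when $a$ moves from a node $v$ to a child $c$:
$$h_a\ \leftarrow\ \min(h_a,m_v)\,\frac{P(c\mid v)}{S(c\mid v)}.\tag{6}$$

**Lemma 6.** *There is a randomized way to elect agents and prescribe their moves such that the play has distribution $S$ and, given the play, each agent $a$ remains unelected with probability $h_a$.*

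*Proof.* At a node $v$ of agent $a$, let $h'=\min(h_a,m_v)$. If $a$ is not yet elected, elect $a$ with probability $1-h'/h_a$. If $a$ is now a member, prescribe a child drawn from the distribution
$$\frac{S(\cdot\mid v)-h'P(\cdot\mid v)}{1-h'}.$$
A denominator vanishes only when the corresponding case has probability zero.

We show by induction that, given the play so far, the events "$a$ is unelected" are independent and have probabilities $h_a$. After the election at $v$, the mover is unelected with probability $h'$. Thus, the move has distribution $h'P+(S-h'P)=S$. By Bayes' rule, the probability that the mover is unelected becomes (6). Given $v$, the move depends on the status of the mover only. Hence, independence and the other agents' probabilities are preserved. ∎

The next lemma bounds the probability that an agent is ever elected, however often that agent acts. Its proof is modeled on Burkholder's (1966) weak-type inequality for martingale transforms.

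**Lemma 7.** *The final value of $h_a$ satisfies $\mathbb E_Q[1-h_a]\le(1+128\ln k)\,\beta_a(v_0)$.*

*Proof.* All minor moves of $a$ precede the major ones. A minor move with $\gamma_t<\theta$ leaves $h_a=1$. Thus, $h_a=1$ if $\beta^*<\theta$, and Lemma 4 gives
$$Q(h_a<1)\le\beta_0/\theta.\tag{7}$$
A minor move with $\gamma_t\ge\theta$ is the last minor move of $a$. Writing $P$ and $Q$ for the probabilities of that move, and using $\kappa_t\le\beta_t$ and (3), we see that it leaves
$$h_a=\frac{(1-\kappa_t)P}{(1-\kappa_t)P+\gamma_tQ}\ge\frac{(1-\beta_t)P}{(1-\beta_t)P+\gamma_tQ}=1-\gamma_t.$$
Hence, $h_a\ge1-\beta^*$ when the minor moves are over. Also, $m_v\ge1-\beta^*$ at each major move of $a$. Let $D_t$ be the value of $D$ in (3) at step $t$. If $\beta^*<1$, then (3), (6), and induction show that the final value satisfies
$$h_a\ge(1-\beta^*)\prod_{t\in I}(1-D_t)\tag{8}$$
for some final segment $I$, possibly empty, of the moves of $a$.

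Fix $s\in(0,1/4]$. At each $s$-low move of $a$, let
$$\bar D_t=\frac{\min(\gamma_t,s)-\beta_t}{1-\beta_t},\qquad A_t=-\mathbb E_Q[\bar D_t\mid v_t]=\frac{\mathbb E_Q[(\gamma_t-s)^+\mid v_t]}{1-\beta_t}\ge0.$$
At all other steps, let both be zero. By Lemma 4,
$$\mathbb E_Q\sum_t\bar D_t^2\le4s\beta_0\qquad\text{and}\qquad\mathbb E_Q\sum_tA_t\le2\beta_0.$$
Consider the following four events.

1. $\beta^*\ge s$. This has probability at most $\beta_0/s$ by Lemma 4.
2. Some partial sum of the martingale differences $\bar D_t+A_t$ exceeds $s$ in absolute value. This has probability at most $4\beta_0/s$ by Kolmogorov's maximal inequality for martingales.
3. $\sum_tA_t>s$. This has probability at most $2\beta_0/s$ by Markov's inequality.
4. $\sum_t\bar D_t^2>s$. This has probability at most $4\beta_0\le\beta_0/s$ by Markov's inequality.

Suppose none of them occurs. Then $\bar D_t=D_t$ at every move of $a$, and all partial sums of these numbers lie in $[-2s,s]$. Hence, $|\sum_{t\in I}D_t|\le3s$ and $\sum_{t\in I}D_t^2\le s$. By (5) and (8), we get $h_a\ge(1-s)(1-7s)\ge1-8s$.

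Taking $s=y/8$, we obtain $Q(1-h_a>y)\le64\beta_0/y$ for all $y\in(0,1]$. Integrate this bound over $[\theta,1]$ and use (7) on $[0,\theta]$. The result is $\mathbb E_Q[1-h_a]\le\beta_0+64\beta_0\ln(1/\theta)$, and $\ln(1/\theta)=2\ln k$. ∎

### 3.3 Main results

The first three theorems hold for every mechanism and default behavior in the sense of Definitions 1 and 2.

**Theorem 1.** *For any two distinct alternatives $x$ and $y$,*
$$\frac{R(x)-1}{\mu_x}+\frac{R(y)-1}{\mu_y}\ge0.$$

*Proof.* Apply Lemma 2 with $F(x)=1/\mu_x$, $F(y)=-1/\mu_y$, and $F=0$ elsewhere. ∎

Equality is attained for every distribution $\mu$ and every number $n\ge3$ of agents. Let agent 1 nominate a uniformly random agent $a\ne1$. A third agent then appoints agent 1 with probability $1/n$ and appoints $a$ otherwise. The appointee draws the outcome from $\mu$. Each agent is appointed with probability $1/n$ and cannot change this probability, so every share is $1/n$.

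For two equally likely alternatives, Theorem 1 says that the $2n$ numbers $b_a(v_0,x)$ add up to at least 1. Thus, some agent can bias the decision by $1/(2n)$. In the mechanism just described, no agent can do more.

**Theorem 2.** *If $\varepsilon\ge0$ and $R(x)\le1+\varepsilon$ for every alternative $x$, then $dist\le30\sqrt{\varepsilon H}$.*

*Proof.* Fix $\eta\in(0,1)$. On each path, let $\tau$ be the first node at which some agent $a$ has $\delta_a(\tau)\ge1-\eta$, and let $L=L(\tau)$ be such an agent. Such a node is not a leaf. If there is none, let $\tau$ be the leaf of the path and choose $L$ arbitrarily.

Fix $x$ and let $Z=(p_\tau(x)+\mu_x)/(2\mu_x)$. Before $\tau$, every mover has $1-\delta_a(v)>\eta$. Summing item 1 of Lemma 3 along default play gives
$$\Lambda_x(v_0)\ge\mathbb E\Lambda_x(\tau)+\eta\mu_x\,\mathbb E[-\ln Z].$$
Since $\mathbb EZ=1$, we have $\mathbb E[-\ln Z]=\mathbb E[Z-1-\ln Z]$. The expression $Z-1-\ln Z$ is nonnegative, and it exceeds $1/40$ when $Z\le3/4$. Thus, by item 3 of Lemma 3 and the inequalities $\Lambda_x\ge0$ and $\eta<1$,
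$$\mu_x\Pr[p_\tau(x)\le\mu_x/2]+40\,\mathbb E\Lambda_x(\tau)\le\frac{40\varepsilon}\eta\,\mu_x\ln\frac1{\mu_x}.\tag{9}$$

We claim that if $\tau$ is not a leaf, then
$$\mu_x\big(1-hi_L(\tau,x)\big)\le\mu_x\mathbf 1[p_\tau(x)\le\mu_x/2]+40\Lambda_x(\tau)+\eta\mu_x+4\,lo_L(\tau,x).\tag{10}$$
This is clear if $p_\tau(x)\le\mu_x/2$ or $lo_L(\tau,x)\ge\mu_x/4$. Otherwise, $b_L(\tau,x)\ge\mu_x/4$, and (10) follows from item 2 of Lemma 3 and $1-\delta_L(\tau)\le\eta$.

The last two terms of (10), summed over $x$, give at most $5\eta$, because $|lo_L(\tau)|=1-\delta_L(\tau)\le\eta$. If $\tau$ is a leaf, then the left side of (10) equals the first term on the right. Summing over $x$, taking expectations, and using (9), we obtain
$$dist\le5\eta+40\varepsilon H/\eta.$$
If $\varepsilon=0$, let $\eta\to0$. If $0<8\varepsilon H<1$, take $\eta=\sqrt{8\varepsilon H}$. In the remaining case, the claim follows from $dist\le1$. ∎

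**Corollary 1.** *If $R(x)\le1$ for all $x$, then $R(x)=1$ for all $x$, the mechanism is an elected dictatorship, and exactly one agent is counterfactually responsible at each leaf.*

*Proof.* The first two claims follow from Theorems 1 and 2. A dictator on the path to a leaf is responsible at that leaf. By Lemma 4 with $s=1$, the expected number of responsible agents, given outcome $x$, is at most $R(x)=1$. Every leaf has positive probability, so no leaf has two. ∎

Corollary 1 does not subsume the theorem of Naumov and Tao, because its hypothesis implies theirs. The advantage of a bound on $R$ is that it can be relaxed. As the roll-call vote shows, merely making diffusion rare does not bring a mechanism close to an elected dictatorship.

**Theorem 3.** *For every alternative $x$ and every integer $k\ge2$, there is an elected oligarchy of size $k$ under which the outcome is $x$ with probability at least*
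$$1-200\,(1+R(x))\,\frac{\ln k}k.$$

*Proof.* Run the procedure of Lemma 6, which always produces $x$. Given the play, it elects more than $k$ agents with probability at most $\min\big(1,\frac1k\sum_a(1-h_a)\big)$. Lemma 5 allows us to average this quantity under $Q$ instead of $S$. Then, by Lemma 7, the probability of electing more than $k$ agents is at most
$$\frac{\sqrt{14R}}k+\frac{56R}{k^2}+\frac{(1+128\ln k)R}k\le200\,(1+R)\,\frac{\ln k}k.$$
Modify the procedure to stop electing once $k$ seats are filled. It then misses $x$ with at most this probability.

The election probability and the distribution of the prescribed move depend only on the current node. Thus, the random choices of the procedure can be made in advance for all live nodes, with arbitrary prescriptions elsewhere. Each result of these choices is an oligarchy in the sense of Definition 6, and one of them does at least as well as the average. ∎

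In particular, if $R(x)\le K$ and $K\ge2$, then $O(K\log K)$ seats suffice for success probability $0.99$. The last theorem shows that this order is optimal, and that the exponent $1/2$ in Theorem 2 cannot be increased. Its proof is in the appendix.

**Theorem 4.**

1. *For each integer $j\ge2$, there is a mechanism with two equally likely alternatives such that both have total responsibility $1+2(j-1)4^{-j}$ and $dist\ge2^{-j}/4$.*
2. *For infinitely many $K$, there is a mechanism with alternatives Yes and No such that $R(\text{Yes})\le2K$ and, under every elected oligarchy of size at most $\frac1{40}K\log_2K$, the probability of Yes is less than $1/2$.*

## 4. Conclusion

In finite, public, consecutive mechanisms without chance moves, the conflict between shared power and concentrated responsibility persists when some diffusion is tolerated. For a fixed number of alternatives, total responsibility close to 1 for each of them forces an approximate elected dictator. Total responsibility at most $K$ for an alternative allows $O(K\log K)$ suitably elected agents to impose it against the default behavior of the rest, however large the society is.

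The restrictions on the model matter. A decision made by a chance move, or by the parity of two fair simultaneous votes, gives every agent share zero. We do not know whether the factor $H$ can be removed from Theorem 2.

## Technical Appendix

### Proof of item 1 of Theorem 4

Let $\eta=2^{-j}\le1/4$. At the root, agent $A$ proposes Yes, proposes No, or passes, with probabilities $\eta/2$, $\eta/2$, and $1-\eta$.

- After a proposal, $j$ reviewers act in turn. Each either confirms the proposal, which ends the process, or declines to, with equal probabilities. If all decline, the opposite alternative is chosen.
- After a pass, agent $C$ appoints agent $B$ with probability $2\eta$ and agent $A$ otherwise. The appointee chooses an alternative uniformly.

By symmetry, both alternatives have probability $1/2$. For either alternative $x$, the value $b_a(v_0,x)$ is $1/2-\eta$ for $A$, $(1-\eta)\eta$ for $B$, zero for $C$, and $\eta^2$ for each reviewer. Hence, $R(x)=1+2(j-1)\eta^2$.

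Consider any election. If it consists of the root, then the sum in Definition 5 is at least $\eta$, because $hi_a(v_0,x)\le1-\eta$ for all $a$ and $x$.

Otherwise, condition on either proposal, and let $y$ be the alternative that was not proposed. From then on, each agent makes at most one fair binary choice. Thus, $hi_{L(\tau)}(\tau,y)\le2p_\tau(y)$, and the conditional mean of $p_\tau(y)$ is $\eta$. A proposal is made with probability $\eta$, so the sum is at least $\eta\cdot\frac12(1-2\eta)\ge\eta/4$. ∎

### Proof of item 2 of Theorem 4

The mechanism has about $\log K$ rounds, each of which needs about $K$ steered votes. A No vote ends an agent's participation, which keeps shares from accumulating across rounds. A lottery between rounds removes most of the oligarchy's members from play.

*Parameters.* Let $J\ge10$ be an integer, $K=2^{10+3J}$, and $k=\lfloor JK/10\rfloor$. Since $\log_2K\le4J$, it suffices to consider oligarchies of size $k$. Let $d_1=K$ and, for $1\le i\le J$,
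$$t_i=8^iK,\qquad N_i=2t_i-d_i,\qquad d_{i+1}=d_i+\lceil2\sqrt{N_i}\,\rceil.$$
Since $t_J=K^2/1024$, we have $\sum_i\sqrt{t_i}\le K/16$ and $\sum_it_i\le K^2/896$. By induction, $d_{i+1}-d_i\le4\sqrt{t_i}$, all $d_i$ lie in $[K,2K]$, and $t_i\le N_i\le2t_i$. In particular, $N_{i-1}\le t_i/4$ for $i>1$.

*The mechanism.* The rounds are held in the order $J,J-1,\dots,1$. In round $i$, an ordered panel of $N_i$ agents votes Yes or No, one at a time. Unless exactly $t_i$ of them vote Yes, the outcome is No. If round 1 is passed, the outcome is Yes.

If round $i>1$ is passed, its $t_i$ Yes voters are arranged in a circle and a lottery selects a starting position. The next panel consists of $N_{i-1}$ consecutive agents beginning at that position. Each of the $\log_2t_i$ bits of the position is the majority vote of a separate group of $M$ new agents. By default, all votes in the mechanism are fair coin flips.

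Altering $k$ of $M$ fair votes can change their majority only if the margin is at most $2k$. The probability of such a margin tends to zero as $M$ grows. We choose $M$ odd and so large that, under any oligarchy of size $k$ and given any history before the lottery, each starting position has probability at most $2/t_i$.

*Total responsibility.* All shares below are for Yes, and $Q$ is default play conditioned on Yes. A lottery voter acts only once and does not affect the probability of Yes, so this voter's share is always zero.

Let $R_i$ be the sum of the shares at a node where round $i$ begins, and let $R_0=0$. The value $R_i$ is well defined because the subtrees at such nodes differ only in the names of the agents. We show by induction that $R_i\le d_{i+1}$.

Consider a live node at which a panel member is about to vote in round $i$. Suppose $q$ votes remain, including this one, and let $z$ be the fraction of them that must be Yes. A Yes vote multiplies the probability of outcome Yes by $2z$, and a No vote multiplies it by $2(1-z)$.

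After a No vote, the agent never acts again. After a Yes vote that leads to a live node, the agent takes each position of the next panel, if there is one, with $Q$-probability $1/t_i$. By (4), the agent's share is then $R_{i-1}/t_i$. Hence, the share just before the vote is
$$\max\big(2z-1,\ 1-2z(1-R_{i-1}/t_i)\big).$$
Both expressions are linear in $z$, with slopes of absolute value at most 2. At $z=t_i/N_i$, they equal $d_i/N_i$ and $(2R_{i-1}-d_i)/N_i$. Since $R_{i-1}\le d_i$, the share is at most
$$d_i/N_i+2\,|z-t_i/N_i|.$$
Under $Q$, the Yes voters form a uniformly random subset of the panel of size $t_i$. Thus, $z$ has mean $t_i/N_i$ and variance at most $1/(4q)$. By (4), the agent's share at the start of the round is at most $d_i/N_i+1/\sqrt q$. Summing over $q=1,\dots,N_i$ gives
$$R_i\le d_i+2\sqrt{N_i}\le d_{i+1}.$$
Therefore, $R(\text{Yes})=R_J\le2K$.

*Oligarchies.* Fix an oligarchy of size $k$. Let $Y_i$ be the number of agents on panel $i$ who belong to the oligarchy when the last vote of round $i$ is cast. Let $Y_i=0$ if the round is not reached.

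Each of these agents enters the next panel with probability at most $2N_{i-1}/t_i\le1/2$. Any other agent counted in $Y_{i-1}$ was elected between the last votes of the two rounds. At most $k$ agents are elected in total, so
$$\mathbb E\sum_iY_i\le k+\tfrac12\,\mathbb E\sum_iY_i,\qquad\text{that is,}\qquad\mathbb E\sum_iY_i\le2k.$$

To pass round $i$, the Yes votes must exceed the No votes by $d_i\ge K$. The margin among the unprescribed votes of that round is a martingale with second moment at most $N_i$. By Chebyshev's inequality, the probability that this margin ends at $K/2$ or more in some round is at most $4\sum_iN_i/K^2<0.01$. Outside this event, outcome Yes requires $Y_i\ge K/2$ for every $i$. By Markov's inequality,
$$\Pr[\text{Yes}]\le0.01+\frac{2k}{JK/2}\le0.41.$$
∎
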